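# A short convergence proof for Dantzig–Wolfe type decomposition of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Luna, Sagastizábal and Solodov for Dantzig–Wolfe decomposition of finite-dimensional variational inequalities. As in their work, the operator is continuous or maximal monotone, the iterates are assumed bounded, and the subproblems are monotone approximations solved with relative or vanishing errors. We bound the gap by a multiple of the distance from the new subproblem solution to the earlier ones. One chain of inequalities then shows that the gap tends to zero and, under uniform strong monotonicity, that the steps do too. When the steps vanish, the approximations are equicontinuous and the regularization is bounded, accumulation points are solutions, provided the errors vanish. The strong relative-error rule ensures this last condition except at null steps. An example shows that the original statement needs a proviso there.

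**Keywords** variational inequality · Dantzig–Wolfe decomposition · inexact subproblems · cutting-plane method.

**Mathematics Subject Classification** 90C33 · 65K15 · 49M27.

## 1 Introduction

Let $S_g\subset\mathbb R^n$ be closed and convex, and let $S_h=\{x: h(x)\le 0\}$, where $h:\mathbb R^n\to\mathbb R^q$ has convex, continuously differentiable components. Given $F:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem $\mathrm{VI}(F,S_h\cap S_g)$ asks for

$$\bar x\in S_h\cap S_g \ \text{ and }\ \bar u\in F(\bar x)\quad\text{with}\quad \langle \bar u,x-\bar x\rangle\ge 0\ \text{ for all } x\in S_h\cap S_g. \tag{1}$$

Throughout, $S_g\subset\operatorname{int}(\operatorname{dom}F)$, and $F$ is a continuous single-valued map or a maximal monotone operator.

Fuller and Chung [4] carried the decomposition principle of Dantzig and Wolfe [3] over to variational inequalities, and they later allowed the operator to be approximated in the subproblems [2]. Luna, Sagastizábal and Solodov [8] added set-valued operators, inexact subproblem solutions and a wider range of approximations, and they analyzed relaxed master problems. Their main result, [8, Theorem 1], is our subject. Later work treats approximate master problems [1], Benders decomposition [9] and quasi-variational inequalities [5]. Those papers concern other algorithms, and we make no comparison with their proofs. The only proof known to us of the theorem in its full generality is the original one.

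The theorem has three assertions: a gap $\Delta_k$ tends to zero, the master and subproblem solutions approach each other, and accumulation points solve (1). In [8], the gap is first bounded above, separately for each error rule. Its lower limit is then found by making four sequences converge along a common subsequence and taking an iterated limit in two indices. The second assertion needs another estimate and a division into cases.

We replace these steps by the single chain (14) below. It rests on the fact that $-\Delta_k$ is at most a constant times the distance from the new subproblem solution to its predecessors, a distance that tends to zero for every bounded sequence. The same chain covers a combination of hypotheses missing from the second assertion in [8]. For relative errors, it also bounds the number of iterations with a large gap.

Comparing a new point with the earlier ones is a classical device for Kelley's cutting-plane method [6]. An explicit version is given by Lan [7, Proposition 1], who credits the construction to Ruszczyński. The link between $\Delta_k$ and the cutting-plane gap for linear programs is explained in [8, Section 2.4]. Our contribution is to use this device where there is no objective function, and to combine it with an estimate that serves both error rules. For the third assertion we pass to the limit in the subproblem, as [8] does. We do so term by term, which avoids proving equicontinuity of the composite operator.

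One correction is needed. Read literally, the relative-error rules of [8] allow an arbitrary error when the subproblem returns the current master solution, and the third assertion can then fail (Example 1). We state the proviso that the original proof uses tacitly, and add no other hypothesis.

Section 2 recalls the methods. Section 3 contains the proof, followed by the example and two by-products.

We close the introduction with notation. The norm is Euclidean, $a\perp b$ stands for $\langle a,b\rangle=0$, and $d_H$ is the Hausdorff distance. Maps $T^k$ are *equicontinuous on compact sets* if, on each compact set, $d_H(T^k(x),T^k(y))\to0$ as $\|x-y\|\to0$, uniformly in $x$, $y$ and $k$. They are *uniformly strongly monotone* if, for some $c>0$, we have $\langle u-v,x-y\rangle\ge c\|x-y\|^2$ whenever $u\in T^k(x)$ and $v\in T^k(y)$. If $p$ solves $\mathrm{VI}(T,\{y\in P:\varphi(y)\le0\})$ with associated element $t\in T(p)$, a *multiplier* for the $\varphi$-constraint is a vector $\mu$ such that

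$$0\le\mu\perp \varphi(p)\le0,\qquad \langle t+[\varphi'(p)]^\top\mu,\,y-p\rangle\ge0\ \text{ for all } y\in P. \tag{2}$$

The only property of $F$ that we use is the following.

**(P)** For every compact $C\subset S_g$, the set $\{(x,w): x\in C,\ w\in F(x)\}$ is compact.

This is clear for continuous $F$. A maximal monotone operator has a closed graph and is locally bounded at each interior point of its domain [10], so it satisfies (P) too.

## 2 The algorithmic framework

The methods and rules in this section are those of [8].

**Algorithm 1 (Dantzig–Wolfe decomposition)**

1. Take $x_M^0=x_S^0\in S_h\cap S_g$, with $h(x_S^0)<0$ unless $h$ is affine. Take $w_M^0\in F(x_M^0)$ and $\mu_M^0\in\mathbb R^q_+$, and let $k=0$.
2. **Subproblem.** Select maps $F^k:\mathbb R^n\rightrightarrows\mathbb R^n$, $H^k:\mathbb R^n\to\mathbb R^{q\times n}$, $\mu^k:\mathbb R^n\to\mathbb R^q_+$ and a positive semidefinite matrix $Q_k$. Compute an approximate solution $x_S^{k+1}$ of $\mathrm{VI}(\hat F^k,S_g)$, where
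$$\hat F^k(x)=F^k(x)+[H^k(x)]^\top\mu^k(x)+Q_k(x-x_M^k). \tag{3}$$
3. **Master problem.** Select a finite set $X^{k+1}$ with $\{x_S^0,\dots,x_S^{k+1}\}\subset X^{k+1}\subset S_g$. Compute a solution $x_M^{k+1}$ of $\mathrm{VI}(F,S_h\cap\operatorname{conv}X^{k+1})$, its associated element $w_M^{k+1}\in F(x_M^{k+1})$, and a multiplier $\mu_M^{k+1}$ for the $h$-constraint.
4. Increase $k$ by one and return to Step 2.

We call $d^k=x_S^{k+1}-x_M^k$ the *step*, and say that it is *null* if $d^k=0$.

### 2.1 Conditions on the approximations

The maps selected in Step 2 must satisfy

$$w_M^k\in F^k(x_M^k)\subset F(x_M^k),\qquad H^k(x_M^k)=h'(x_M^k),\qquad \mu^k(x_M^k)=\mu_M^k, \tag{4a}$$

$$F^k(\cdot)+[H^k(\cdot)]^\top\mu^k(\cdot)\ \text{ is monotone.} \tag{4b}$$

In [8], the operator in (4b) is also required to be maximal, with domain containing $\operatorname{dom}F$. This helps to ensure that the iterates exist. The theorem concerns a sequence that has already been generated, so we shall not need it.

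### 2.2 Errors in the subproblems

An approximate solution is a point $x_S^{k+1}\in S_g$ for which there are $v_S^{k+1}\in\hat F^k(x_S^{k+1})$ and an error $e^k\in\mathbb R^n$ with

$$\langle v_S^{k+1}+e^k,\,x-x_S^{k+1}\rangle\ge0\quad\text{for all } x\in S_g. \tag{5}$$

For a fixed $\sigma\in[0,1)$, the relative-error rule and its strong form are

$$-\langle e^k,d^k\rangle\le\sigma\langle Q_kd^k,d^k\rangle, \tag{6}$$

$$\|e^k\|\,\|d^k\|\le\sigma\langle Q_kd^k,d^k\rangle. \tag{7}$$

The alternative is to require

$$e^k\to0. \tag{8}$$

### 2.3 The relaxed master problem

**Algorithm 2 (Relaxed Dantzig–Wolfe decomposition)** Proceed as in Algorithm 1, with two changes. The starting point may be any point of $S_g$. In Step 3, select $\zeta_k>0$ and let $(x_M^{k+1},z^{k+1})$ solve the variational inequality with operator $(x,z)\mapsto F(x)\times\{\zeta_kz\}$ on the set

$$\{(x,z)\in\operatorname{conv}X^{k+1}\times\mathbb R^q:\ h(x)-z\le0\}.$$

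The associated element is $(w_M^{k+1},\zeta_kz^{k+1})$, and $\mu_M^{k+1}$ is a multiplier for the constraint $h(x)-z\le0$.

### 2.4 Multipliers and the gap

Put $v_M^k=w_M^k+[h'(x_M^k)]^\top\mu_M^k$. In either algorithm, $x_M^k\in S_g$, and for $k\ge1$ the definition (2) gives

$$\langle v_M^k,\,x_S^j-x_M^k\rangle\ge0\quad\text{for } j=0,\dots,k, \tag{9}$$

$$0\le\mu_M^k\perp h(x_M^k)-z^k\le0. \tag{10}$$

For Algorithm 1 we set $z^k=0$. In Algorithm 2 the variable $z$ ranges over all of $\mathbb R^q$, so the $z$-component of (2) says that $z^k=\mu_M^k/\zeta_{k-1}$.

The gap, which serves as the stopping criterion in [4, 2, 8], is

$$\Delta_k=\langle v_M^k,d^k\rangle. \tag{11}$$

## 3 Convergence analysis

We compare the gap with two other quantities,

$$m_k=\langle v_S^{k+1}-v_M^k,\,d^k\rangle\qquad\text{and}\qquad \delta_k=\min_{0\le j\le k}\|x_S^{k+1}-x_S^j\|.$$

**Proposition 1** *In either algorithm, for every $k\ge1$,*

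$$m_k\ge\langle Q_kd^k,d^k\rangle\ge0, \tag{12}$$

$$m_k+\langle e^k,d^k\rangle\ \le\ -\Delta_k\ \le\ \|v_M^k\|\,\delta_k. \tag{13}$$

*Proof* By (3) and (4a), the operator in (4b) has $v_M^k$ among its values at $x_M^k$, and $v_S^{k+1}-Q_kd^k$ among its values at $x_S^{k+1}$. Its monotonicity gives (12).

Taking $x=x_M^k$ in (5) gives $\langle v_S^{k+1}+e^k,d^k\rangle\le0$, which is the left inequality in (13). For an index $j$ attaining $\delta_k$, (9) gives

$$-\Delta_k=\langle v_M^k,\,x_M^k-x_S^{k+1}\rangle\le\langle v_M^k,\,x_S^j-x_S^{k+1}\rangle\le\|v_M^k\|\,\delta_k.\qquad\square$$

**Theorem 1** *Let $F$, $h$ and $S_g$ be as in Section 1. Let Algorithm 1, or Algorithm 2 with $\zeta_k\to+\infty$, generate a bounded sequence $\{(x_M^k,\mu_M^k,x_S^{k+1})\}$, with errors satisfying (6) or (8). Then the following hold.*

1. *$\Delta_k\to0$.*
2. *If the operators $\hat F^k$ are uniformly strongly monotone, in particular if the matrices $Q_k$ are uniformly positive definite, then $\|x_S^{k+1}-x_M^k\|\to0$.*
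3. *Suppose that $\|x_S^{k+1}-x_M^k\|\to0$, that $\{Q_k\}$ is bounded, and that $\{F^k\}$, $\{H^k\}$, $\{\mu^k\}$ are equicontinuous on compact sets. In the relative-error case, suppose that (7) holds and that $e^k\to0$ along the null steps, if there are infinitely many. Then, for every accumulation point $(\bar x,\bar\mu)$ of $\{(x_M^k,\mu_M^k)\}$, the point $\bar x$ solves $\mathrm{VI}(F,S_h\cap S_g)$ and $\bar\mu$ is a multiplier for the $h$-constraint.*

*Proof* Let $C\subset S_g$ be a compact set containing all $x_M^k$ and $x_S^k$, and let $\Gamma$ be the graph of $F$ over $C$. By (P), $\Gamma$ is compact. Hence $\{w_M^k\}$ is bounded, and $\|v_M^k\|\le L$ for some $L>0$ and all $k$.

*Items 1 and 2.* For any $r>0$, the points $x_S^{k+1}$ with $\delta_k>r$ are at mutual distances greater than $r$. They lie in $C$, so there are finitely many of them. Thus $\delta_k\to0$.

Both error rules give $-\langle e^k,d^k\rangle\le\sigma m_k+\varepsilon_k$ with $\varepsilon_k\to0$. Under (6), use (12) and take $\varepsilon_k=0$. Under (8), take $\sigma=0$ and $\varepsilon_k=\|e^k\|\|d^k\|$. Therefore (13) yields

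$$0\ \le\ (1-\sigma)\,m_k\ \le\ \varepsilon_k-\Delta_k\ \le\ \varepsilon_k+L\delta_k\ \longrightarrow\ 0. \tag{14}$$

So $\Delta_k\to0$ and $m_k\to0$. Since $v_M^k\in\hat F^k(x_M^k)$, uniform strong monotonicity gives $c\|d^k\|^2\le m_k$, and then $d^k\to0$.

*Item 3.* At steps that are not null, (7) gives $\|e^k\|\le\sigma\|Q_k\|\|d^k\|$. Thus $e^k\to0$ under either rule. By (3),

$$v_S^{k+1}=u^k+[H^k(x_S^{k+1})]^\top\mu^k(x_S^{k+1})+Q_kd^k\quad\text{for some } u^k\in F^k(x_S^{k+1}),$$

and $Q_kd^k\to0$. Consider a subsequence along which $(x_M^k,\mu_M^k)\to(\bar x,\bar\mu)$. Along it $x_S^{k+1}\to\bar x$, and equicontinuity together with (4a) gives

$$H^k(x_S^{k+1})\to h'(\bar x),\qquad \mu^k(x_S^{k+1})\to\bar\mu,\qquad \operatorname{dist}(u^k,F(x_M^k))\to0.$$

By the last relation, the pairs $(x_M^k,u^k)$ approach the compact set $\Gamma$, so they accumulate at some $(\bar x,\bar u)\in\Gamma$. In particular, $\bar x\in S_g$ and $\bar u\in F(\bar x)$. Since $z^k\to0$ in both algorithms, (10) and (5) become, in the limit,

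$$0\le\bar\mu\perp h(\bar x)\le0,\qquad \langle\bar u+[h'(\bar x)]^\top\bar\mu,\,x-\bar x\rangle\ge0\ \text{ for all } x\in S_g.$$

These are the multiplier conditions (2), and they include $\bar x\in S_h$. Combined with the convexity of $h$, they give, for every $x\in S_h\cap S_g$,

$$\langle\bar u,x-\bar x\rangle\ \ge\ -\langle\bar\mu,h'(\bar x)(x-\bar x)\rangle\ \ge\ \langle\bar\mu,h(\bar x)-h(x)\rangle\ =\ -\langle\bar\mu,h(x)\rangle\ \ge\ 0.$$

Hence $\bar x$ solves (1). $\square$

Theorem 1 differs from [8, Theorem 1] in two places. First, item 2 is stronger: under rule (6), the original requires the matrices $Q_k$ themselves to be uniformly positive definite.

Second, item 3 has a proviso on null steps. It holds automatically if (7) is understood to force $e^k=0$ when $d^k=0$. The proof in [8] infers $e^k\to0$ from (7), and under the other hypotheses that conclusion is equivalent to the proviso. The next example shows that the proviso cannot be dropped.

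**Example 1** Let $n=q=1$, $F\equiv1$, $S_g=[0,1]$ and $h(x)=x-2$. The only solution of (1) is $0$. For all $k$, take

$$F^k\equiv1,\quad H^k\equiv1,\quad \mu^k\equiv0,\quad Q_k=1,\quad X^{k+1}=\{1\},\quad x_S^k=x_M^k=1,\quad \mu_M^k=0,\quad e^k=-1.$$

Then $v_S^{k+1}+e^k=0$, so (5) holds, and (7) reads $0\le0$. This run of Algorithm 1 satisfies every hypothesis of item 3 except the proviso, and its limit $1$ is not a solution.

We finish with two by-products of the proof.

**Remark 1** Equicontinuity of $\{F^k\}$ was used only to obtain $(\bar x,\bar u)\in\Gamma$. If $F^k=F$ for all $k$, then $(x_S^{k+1},u^k)\in\Gamma$, and compactness provides such a pair directly. Item 3 therefore remains true with "$F^k=F$" in place of equicontinuity of $\{F^k\}$, the other hypotheses being kept. This admits the exact choice for maximal monotone operators that are not Hausdorff continuous, such as the subdifferential of a norm.

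**Remark 2** In the setting of Theorem 1, suppose that (6) holds, that $\|v_M^k\|\le L$ with $L>0$, and that all $x_S^k$ lie in a ball of radius $R$. Then, for each $\tau>0$, at most $(1+2LR/\tau)^n$ indices $k\ge1$ have $|\Delta_k|>\tau$.

Indeed, (14) with $\varepsilon_k=0$ shows that these indices have $\delta_k>\tau/L$. The balls of radius $\tau/(2L)$ about the corresponding points $x_S^{k+1}$ are therefore disjoint. They lie in a ball of radius $R+\tau/(2L)$, and comparing volumes gives the bound. This is the analogue of [7, Proposition 1].

## Concluding remarks

For bounded iterates, the analysis of these methods comes down to the two inequalities in (13). One tests the subproblem at the master solution. The other tests the master problem at the earlier subproblem solution nearest to the new one. Together they give the first two assertions of the theorem for both algorithms and both error rules, and the third assertion is a passage to the limit under its additional hypotheses. The resulting iteration bound is exponential in the dimension and depends on bounds for the run, so it does not explain the good computational behavior reported in [8].
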